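# LOCAL DECISION ENTROPY DETERMINES THE MINIMAX CVaR REGRET FROM SINGLE OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk-averse *decision-focused learning* seeks, for each input, the decision of smallest *Conditional Value-at-Risk* (*CVaR*), although each training input comes with only one outcome. Existing guarantees pay for estimating the outcome distribution or its Value-at-Risk (VaR), and they leave open whether this cost is necessary. We determine the minimax decision regret, up to polylogarithmic factors, for every class of conditional distributions that is closed under mixtures, when the decisions include a risk-free alternative with an observed price. The rate solves Le Cam's equation with the entropy of models replaced by *local decision entropy*, which counts the policies needed to serve a Kullback–Leibler ball. We assume no smoothness, margin, quantile identifiability, or bound on the complexity of VaR. Consequently, up to the same factors, repeated outcomes are never more useful than the same number of single outcomes. The proof rests on two results. First, Fano's method is tight up to a logarithm for every bounded loss over every mixture-closed class. Second, adequate VaR thresholds can be described with little more information than the decisions themselves. Examples show that neither mixture closure nor the risk-free alternative can be dropped.

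## 1 INTRODUCTION

Decision-focused learning (*DFL*) rests on the premise that a good decision can be easier to learn than the distribution behind it (Donti et al., 2017; Elmachtoub & Grigas, 2022). Risk aversion puts this premise in doubt. The expected cost of a policy can be estimated by averaging observed costs. Its average conditional CVaR cannot, because one outcome per input does not separate noise at a fixed input from variation across inputs. Generative methods therefore reconstruct the missing tail information from a fitted conditional distribution (Wang et al., 2026).

Tail-Risk Cross-Entropy (*TRCE*; Anonymous, 2026) names this obstacle the *supervision gap*. It avoids reconstruction by learning a VaR threshold and applying the Rockafellar–Uryasev (RU) formula. Its regret bound has order $n^{-1/8}$ for parametric classes, and it requires an oracle Kullback–Leibler (KL) regularizer, an identifiable quantile, and a threshold class of small complexity. Orthogonal statistical learning likewise requires a rate for the nuisance (Foster & Syrgkanis, 2023). For expected costs, Hong et al. (2026) compare predictive and generative methods under smoothness assumptions. These results concern particular procedures. They do not say how many single outcomes a given model class requires, or how much richer supervision would help.

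General minimax theory answers the first question in two extreme cases. For estimating a whole distribution, the rate is set by the entropy of the model class (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999; Shrotriya & Neykov, 2022). For one linear functional over a convex class, it is set by two-point tests (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). Decision problems lie between these cases. The closest result we know is due to Chen et al. (2024), who introduce fractional covering numbers for interactive problems with expected rewards. For convex classes, their lower bound on sample complexity is roughly the maximum of a testing term and a global entropy term, and their upper bound is the product. The two can differ by a square.

We show that one local quantity gives both bounds in the supervised setting, and that it does so for CVaR. Informally, regret $\varepsilon$ is attainable from $n$ single outcomes exactly when

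$$\log\big(\text{number of policies needed to serve a KL ball of radius } r \text{ with regret } \varepsilon\big)\ \lesssim\ nr\qquad\text{for all } r.$$

Neither the number of models in the ball nor the number of their VaR functions appears.

We make three contributions. *(i)* We prove this characterization for every mixture-closed class in the presence of a risk-free alternative (Theorem 3.2). We deduce bounds on the value of repeated outcomes and of CVaR-optimal decision labels. *(ii)* We prove that Fano's method is tight up to a logarithm for every bounded loss over a mixture-closed class (Theorem 4.1). This result needs no risk-free alternative and covers risk-neutral DFL. *(iii)* We show that the characterization fails without either hypothesis, and that Fano's method can lose a logarithm (Section 5).

## 2 ROBUST DECISION LEARNING FROM SINGLE OUTCOMES

**Decisions under Outcome Uncertainty.** An input $x=(\xi,c)\in\mathcal X:=\Xi\times[0,1]$ consists of features $\xi$ and a price $c$. The decision maker may choose $z$ from a finite set $\mathcal Z$ and pay $f(Y,z)$, where $f:\mathcal Y\times\mathcal Z\to[0,1]$ is measurable. She may instead take the *risk-free alternative* $\bot$ and pay $c$, as when buying insurance or a fixed-price contract.

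A model $M$ assigns to each $\xi$ a distribution $M(\xi)$ on $\mathcal Y$, also written $M(x)$. For $\alpha\in(0,1]$, the RU formula (Rockafellar & Uryasev, 2002) gives the conditional CVaR

$$\mathcal C_M(z;x):=\min_{\eta\in[0,1]}\mathbb E_{Y\sim M(x)}\big[\eta+\alpha^{-1}(f(Y,z)-\eta)_+\big].\tag{1}$$

Set $\mathcal C_M(\bot;x):=c$ and $V_M(x):=\min_{z\in\mathcal Z\cup\{\bot\}}\mathcal C_M(z;x)$. Under an input distribution $\mu$, a policy $\pi$ has *decision regret*

$$\mathrm{Reg}_\mu(\pi,M):=\mathbb E_{X\sim\mu}\big[\mathcal C_M(\pi(X);X)-V_M(X)\big].$$

**Model Classes.** The true model lies in a known class $\mathcal M$. We call $\mathcal M$ *mixture-closed* if $tM+(1-t)M'\in\mathcal M$ for all $M,M'\in\mathcal M$ and all constants $t\in[0,1]$. This holds for any class defined by convex constraints on conditional densities, distribution functions, or moments. Examples include Hölder, Sobolev and kernel-norm balls, and stochastic monotonicity. It also holds for the set of all finite ensembles of any base generators.

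We use two technical conventions. At each input, the distributions $M(x)$, $M\in\mathcal M$, are dominated by a common $\sigma$-finite measure. Input distributions are countably supported, which avoids measurable selection in $x$. Logarithms are natural unless a base is shown.

**The Supervision Gap.** A possibly randomized learner receives $n$ independent pairs with $X_i\sim\mu$ and $Y_i\sim M(X_i)$. It knows neither $\mu$ nor $M$. The minimax regret is

$$\mathfrak R_n:=\inf_{\widehat\pi}\ \sup_{\mu,\,M\in\mathcal M}\ \mathbb E\,\mathrm{Reg}_\mu(\widehat\pi,M).$$

Let $\mathfrak R_k^{(m)}$ be the same quantity for $k$ inputs with $m$ independent outcomes each. For a general class, $\mathfrak R_n$ can stay bounded away from zero while $\mathfrak R_n^{(2)}$ decays exponentially (Proposition 5.1).

## 3 LOCAL DECISION ENTROPY

**Serving a Ball of Models.** For finitely supported $\mu$, define

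$$K_\mu(M\|Q):=\mathbb E_{X\sim\mu}\mathrm{KL}\big(M(X)\,\|\,Q(X)\big),\qquad \mathcal B_\mu(Q,r):=\{M\in\mathcal M:K_\mu(M\|Q)\le r\}.$$

Following Chen et al. (2024), the fractional number of policies needed to serve a set $\mathcal B$ of models is

$$N_\mu(\mathcal B,\varepsilon):=\min_\nu\ \sup_{M\in\mathcal B}\ \frac1{\nu\{\pi:\mathrm{Reg}_\mu(\pi,M)\le\varepsilon\}},$$

where $\nu$ ranges over distributions on the finitely many policies on the support of $\mu$. If a list of $N$ policies contains an $\varepsilon$-optimal one for each model of $\mathcal B$, then $N_\mu(\mathcal B,\varepsilon)\le N$.

**Definition 3.1** (Critical Regret). The *local decision entropy* is $\log N_\mu(\mathcal B_\mu(Q,r),\varepsilon)$. For real $n>0$, the *critical regret* $\varepsilon_n$ is the infimum of all $\varepsilon>0$ such that

$$N_\mu\big(\mathcal B_\mu(Q,r),\varepsilon\big)\le\tfrac32\,e^{nr}\tag{2}$$

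for every finitely supported $\mu$, every $Q\in\mathcal M$, and every $r\ge0$.

**Theorem 3.2** (Minimax CVaR Regret). *Let $\mathcal M$ be mixture-closed, let $n\ge 2$, and put $L:=\lceil8\log_2(n\log(e|\mathcal Z|)/\alpha)\rceil$. If $n\ge2L$, then*

$$\frac1{10}\,\varepsilon_{2n}\ \le\ \mathfrak R_n\ \le\ 20L^3\,\varepsilon_{n/(c_1L^6)}+\frac{c_2}{n^2},$$

*where $c_1=2052$ and $c_2$ is a universal constant.*

The theorem holds class by class. The factors separating its two sides do not depend on $\mathcal M$, $f$, $\Xi$ or $\mathcal Y$, and they depend on the decision set only through $\log\log|\mathcal Z|$. In particular, for a fixed problem and $\gamma\in(0,2)$, we have $\mathfrak R_n=n^{-\gamma+o(1)}$ if and only if $\varepsilon_n=n^{-\gamma+o(1)}$.

**A Learner Attaining the Bound.** Like TRCE, the learner attaches a threshold to each decision. Its actions are

$$\mathcal A:=\big(\mathcal Z\times\{0,2^{-L},2\cdot2^{-L},\dots,1\}\big)\cup\{\bot\},$$

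with sample-wise loss

$$\ell\big(x,(z,\eta),y\big):=\eta+\alpha^{-1}(f(y,z)-\eta)_+,\qquad \ell(x,\bot,y):=c.\tag{3}$$

For inputs $x_1,\dots,x_{n+1}$, consider the following *leave-one-out game*. Nature picks $M\in\mathcal M$ and draws one outcome at each input. One uniformly chosen outcome is hidden. The player sees the rest, chooses an action at the hidden position, and pays its excess expected loss under $M$.

The learner inserts the test input at a uniformly random position among the training inputs. It plays a minimax strategy of this game and returns the decision part of the action. The leave-one-out reduction goes back to Haussler et al. (1994).

## 4 STATISTICAL GUARANTEES

The upper bound has two parts. The first converts a short description of good actions into a learner. The second shows that good actions have a short description whenever good decisions do.

**Tightness of Fano's Method.** In this paragraph, $\mathcal X$ is any set, $\mathcal A$ is any finite set, and $\ell:\mathcal X\times\mathcal A\times\mathcal Y\to[0,B]$ is any loss measurable in $y$. Define

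$$\ell_M(x,a):=\mathbb E_{Y\sim M(x)}\ell(x,a,Y),\quad U_M(x):=\min_a\ell_M(x,a),\quad g_M(x,a):=\ell_M(x,a)-U_M(x).$$

A *rule* $h:\mathcal X\to\mathcal A$ has excess loss $G_\mu(h,M):=\mathbb E_{X\sim\mu}\,g_M(X,h(X))$. Let $\mathfrak R_n^\ell$ be the minimax expected excess loss. For real $s>0$, define the *Fano value*

$$\mathfrak F_s:=\sup_{\mu,\,M}\ \min_H\Big\{\mathbb E\,G_\mu(H,M):\ I(M;H)\le s\,\mathbb E K_\mu(M\|\overline M)\Big\}.\tag{4}$$

Here $\mu$ is finitely supported, $M$ is a finitely supported random element of $\mathcal M$ with mean $\overline M$, and $H$ is a random rule coupled with $M$. One observation carries $\mathbb EK_\mu(M\|\overline M)$ nats about $M$. Thus $\mathfrak F_n$ is the excess loss that remains if the data are replaced by the most useful message carrying $n$ times that information. This is the familiar rate–distortion form of Fano's lower bound.

**Theorem 4.1** (Tightness of Fano's Method). *Let $\mathcal M$ be mixture-closed. For all integers $n,s,L\ge1$ with $2sL\le n$,*

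$$\mathfrak F_n\ \le\ \mathfrak R_n^\ell\ \le\ L\,\mathfrak F_s+B\sqrt{2^{-L}\,n\log|\mathcal A|}.$$

The proof starts with the optimal rule as advice and removes the advice in stages. Among any $2s$ observations, one says little about the current advice. Averaging the models given the advice then produces a family that is small in KL divergence, and mixture closure keeps this family in $\mathcal M$. Eq. (4) supplies new advice of half the length.

Compressed learning targets appear in Dong & Van Roy (2018), Hafez-Kolahi et al. (2021), and Russo & Van Roy (2022). The step we add is the repeated compression of the averaged models, which makes the upper bound local.

**The Cost of the VaR Threshold.** For the loss in Eq. (3), $\mathfrak F_s$ involves thresholds, whereas $\varepsilon_n$ involves only decisions. The next result connects them.

**Theorem 4.2** (Thresholds from Decisions). *Let $\mathcal M$ be mixture-closed, let $L\ge1$ be an integer, and put $\zeta:=2^{-L}/\alpha$. For the loss in Eq. (3) and every real $n>0$,*

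$$\mathfrak F_{513L^5n}\le20L^2\varepsilon_n+43L\zeta.$$

Decisions at varying prices reveal the optimal risk $V_M$, so every value function in the class has a short description. Now reveal the thresholds at a few inputs. The value function of the posterior mean model is close to $V_M$ at those inputs. By mixture closure it also has a short description, so it cannot overfit them. It is therefore close to $V_M$ elsewhere, which means that the posterior mean model chooses good thresholds.

**The Value of Richer Supervision.** The lower bound in Theorem 3.2 uses the data only through KL divergence, so it also applies to repeated outcomes. In both corollaries, $\mathcal M$, $n$ and $L$ are as in Theorem 3.2.

**Corollary 4.3** (Repeated Outcomes). *If $n\ge2c_1L^6\,mk$, then*

$$\mathfrak R_n\le200L^3\,\mathfrak R_k^{(m)}+c_2n^{-2}.$$

Thus, for a given total number of outcomes, the supervision gap of a mixture-closed class is at most polylogarithmic.

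**Corollary 4.4** (Policy Entropy and Decision Labels). *Let $\varepsilon,D>0$.*

*(a) Suppose $\log N_\mu(\mathcal M,\varepsilon)\le D$ for every finitely supported $\mu$. Then $\varepsil_{s}\le\varepsilon$ for $s\ge16D/(\alpha\varepsilon^2)$. Hence $\mathfrak R_n\le20L^3\varepsilon+c_2n^{-2}$ once $n\ge16c_1L^6D/(\alpha\varepsilon^2)$.*

*(b) Suppose some learner has worst-case expected regret at most $\varepsilon/2$ when given $k$ inputs labeled with their exact CVaR-optimal decisions. Then (a) applies with $D=(k+1)\log(|\mathcal Z|+1)$.*

For example, policy entropy $d\log(1/\varepsilon)$ gives regret $\widetilde O(\sqrt{d/(\alpha n)})$, with no oracle and no assumption on the thresholds. This does not follow from empirical risk minimization over the policies, whose risks single outcomes do not directly estimate.

## 5 EXAMPLES

**Effect of Mixture Closure.** The first example uses the fact that CVaR has nonconvex level sets (Gneiting, 2011).

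**Proposition 5.1.** *For $\alpha=1/4$, there is a class that is not mixture-closed for which $\varepsilon_n=0$, $\mathfrak R_n^{(2)}\le2^{-n}$, and $\mathfrak R_n\ge1/32$ for all $n\ge1$.*

**Effect of the Risk-Free Alternative.** Without $\bot$, Theorem 4.1 still characterizes the joint learning of decisions and thresholds. Decisions alone, however, need not follow their local entropy.

**Proposition 5.2.** *If $\bot$ is removed and $\alpha=1/4$, there is a mixture-closed class for which $\varepsilon_n\le7/\sqrt n$ and $\mathfrak R_n\ge1/4$ for all $n\ge1$.*

**Necessity of a Logarithm.** Fano's method measures one scale at a time, while many scales can contribute equally to the loss.

**Proposition 5.3.** *For each $n\ge2$, there are a mixture-closed class and a loss with $B=1$ and $|\mathcal A|=2^n$ such that $\mathfrak F_n\le2/n$ and $\mathfrak R_n^\ell\ge(\log n)/(8n)$.*

## 6 CONCLUSION

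For mixture-closed classes with a risk-free alternative, local decision entropy determines the minimax CVaR regret up to polylogarithmic factors. Within these factors, learning VaR adds no cost and repeated outcomes give no advantage. The results concern bounded costs, a well-specified class, and worst-case input distributions. The learner is not claimed to be computationally efficient, and we have not optimized the powers of $L$ in Theorem 3.2.

## REFERENCES

Anonymous. Tail-risk cross-entropy for robust generative decision-focused learning. Submitted to ICLR 2027, 2026.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. In *NeurIPS*, 2024.

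S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. In *NeurIPS*, 2018.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

P. L. Donti, B. Amos, and J. Z. Kolter. Task-based end-to-end model learning in stochastic optimization. In *NeurIPS*, 2017.

A. N. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 68, 2022.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 51, 2023.

T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106, 2011.

H. Hafez-Kolahi, B. Moniri, S. Kasaei, and M. Soleymani Baghshah. Rate-distortion analysis of minimum excess risk in Bayesian learning. In *ICML*, 2021.

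D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

L. J. Hong, W. Huang, and X. Li. Contextual decision making: Predictive or generative. arXiv:2610.32584, 2026.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26, 2002.

D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 47, 2022.

S. Shrotriya and M. Neykov. Revisiting Le Cam's equation: Exact minimax rates over convex density classes. arXiv preprint, 2022.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

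P. Z. Wang, S. Chen, J. Liang, F. Fioretto, and S. Zhu. Gen-DFL: Decision-focused generative learning for robust decision making. In *ICLR*, 2026.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

## APPENDIX

Section A.1 proves the lower bound. Sections A.2 and A.3 prove Theorems 4.1 and 4.2. Section A.4 combines them, and Section A.5 verifies the examples.

## A PROOFS

We write $h_2$ for binary entropy. A *random model* always means a finitely supported random element of $\mathcal M$.

### A.1 The Lower Bound

**Lemma A.1.** *For every class and all $m,k\ge1$, we have $\varepsilon_{2mk}\le10\,\mathfrak R_k^{(m)}$.*

*Proof.* This is the standard change-of-measure argument. Take a learner with worst-case expected regret at most $\rho>0$. Fix $\mu,Q,r$, and let $\nu$ be the law of its output under $Q$.

For $M\in\mathcal B_\mu(Q,r)$, consider the event $\mathrm{Reg}_\mu(\widehat\pi,M)\le10\rho$. Its probability $p$ under $M$ is at least $0.9$ by Markov's inequality. Let $q$ be its probability under $Q$. Data processing gives

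$$p\log(1/q)-h_2(p)\le mkr.$$

Since $h_2(0.9)/0.9<\log(3/2)$, we obtain $1/q\le\frac32e^{2mkr}$. □

### A.2 Tightness of Fano's Method

*Proof of Theorem 4.1.* For any learner $H$ and random model $M$, the observations are independent given $M$. Hence

$$I(M;H)\le nI(M;X,Y)=n\,\mathbb EK_\mu(M\|\overline M).$$

This proves $\mathfrak F_n\le\mathfrak R_n^\ell$.

**Reduction to a prior.** By exchangeability, it suffices for the upper bound to control the leave-one-out game for each fixed sequence $x_1,\dots,x_{n+1}$. By domination and finiteness of $\mathcal A$, the player's randomized strategies form a weak-$*$ compact convex set. Each model's payoff is continuous and affine on this set. The minimax theorem (Fan, 1953) therefore gives a strategy whose worst-case payoff equals the supremum of the Bayes payoffs over finitely supported priors. Fix such a prior for $M$.

Reveal the positions in an independent uniform order $\sigma_1,\dots,\sigma_{n+1}$. Put $O_t=(\sigma_t,Y_{\sigma_t})$, and let $\mathcal F_t$ be generated by $O_1,\dots,O_t$. For $t\le n$, let $\mu_t$ be the empirical distribution of the unrevealed inputs. The player can simulate $\mathcal F_n$, with $\sigma_{n+1}$ as the hidden position.

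**Advice.** *Advice at time $t$* is a random rule $W$ on these inputs, generated from $M$, $\mathcal F_t$, and independent randomness. It remains advice at all later times. Its *length* at time $t$ is $I(M;W\mid\mathcal F_t)$. Its *error* is

$$\mathrm{err}(W):=\mathbb E\,g_M\big(x_{\sigma_{n+1}},W(x_{\sigma_{n+1}})\big)=\mathbb E\,G_{\mu_u}(W,M),\qquad t\le u\le n.\tag{A.1}$$

The equality holds because the remaining order is uniform given $(M,W,\mathcal F_u)$.

For $u\ge t$, the advice $W$ and the observation $O_{u+1}$ are independent given $(M,\mathcal F_u)$. The chain rule gives

$$I(M;W\mid\mathcal F_u)=I(O_{u+1};W\mid\mathcal F_u)+I(M;W\mid\mathcal F_{u+1}).\tag{A.2}$$

In particular, length does not increase with time.

**Halving the length.** Suppose $W$ is advice of length at most $R$ at time $t\le n-2s$. By Eq. (A.2), there is a deterministic $u\in\{t,\dots,t+2s-1\}$ with $I(O_{u+1};W\mid\mathcal F_u)\le R/(2s)$. Define

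$$M_W:=\mathbb E[M\mid W,\mathcal F_u],\qquad \overline M:=\mathbb E[M\mid\mathcal F_u].$$

Both belong to $\mathcal M$. Given $(W,\mathcal F_u)$, the next position $i$ is uniform among the unrevealed ones, and its outcome has law $M_W(x_i)$. Therefore

$$\mathbb E K_{\mu_u}(M_W\|\overline M)=I(O_{u+1};W\mid\mathcal F_u)\le\frac R{2s}.$$

Given $\mathcal F_u$, the model $M_W$ is finitely supported with mean $\overline M$. Apply Eq. (4) conditionally on $\mathcal F_u$. It yields a rule $W'$, generated from $(M_W,\mathcal F_u)$ and independent randomness, with

$$\mathbb E\,G_{\mu_u}(W',M_W)\le\mathfrak F_s,\qquad I(M_W;W'\mid\mathcal F_u)\le R/2.$$

The transition matrix from $W$ to $W'$ can be selected measurably. Indeed, it ranges over a finite-dimensional compact set, and the constraints are continuous in the matrix and measurable in the data.

Thus $W'$ is advice at time $u$, and its length is at most $R/2$ by data processing. To bound its error, write $\mathcal L(h,M):=\mathbb E_{X\sim\mu_u}\ell_M(X,h(X))$, which is affine in $M$. Since $W'$ and $M$ are independent given $(W,\mathcal F_u)$,

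$$\begin{aligned}\mathbb E\mathcal L(W',M)=\mathbb E\mathcal L(W',M_W)&\le\mathbb E\min_h\mathcal L(h,M_W)+\mathfrak F_s\\&\le\mathbb E\mathcal L(W,M_W)+\mathfrak F_s=\mathbb E\mathcal L(W,M)+\mathfrak F_s.\end{aligned}$$

By Eq. (A.1), $\mathrm{err}(W')\le\mathrm{err}(W)+\mathfrak F_s$.

**Removing the advice.** At time $0$, an optimal rule for $M$ has error $0$ and length at most $(n+1)\log|\mathcal A|$. After $L$ halvings, we have advice $W$ at time $n$ with error at most $L\mathfrak F_s$ and length $R\le2^{-L}(n+1)\log|\mathcal A|$.

The player draws a fresh rule from the conditional law of $W$ given $\mathcal F_n$. By Pinsker's inequality, this increases the error by at most

$$B\sqrt{R/2}\le B\sqrt{2^{-L}n\log|\mathcal A|}.\qquad\square$$

### A.3 Thresholds from Decisions

Fix $n>0$, $L\ge1$ and $\varepsilon>\varepsilon_n$, so that Eq. (2) holds. The loss in Eq. (3) lies in $[0,1/\alpha]$ and is $\alpha^{-1}$-Lipschitz in $\eta$. Restricting Eq. (1) to the grid therefore costs at most $\zeta$. In particular,

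$$V_M\le U_M\le V_M+\zeta,\qquad 0\le U_M\le1.\tag{A.3}$$

Write $V_M^\circ(\xi):=\min_{z\in\mathcal Z}\mathcal C_M(z;x)$, so that $V_M(\xi,c)=\min\{V_M^\circ(\xi),c\}$. Changing the prices in $\mu$ leaves $K_\mu$ unchanged.

In the next three lemmas, $\mu$ is finitely supported, $M$ is a random model, $Q\in\mathcal M$, and

$$\kappa:=1+n\,\mathbb EK_\mu(M\|Q)<\infty.$$

All random objects they construct take finitely many values.

**Lemma A.2** (Describing a policy). *There is a random policy $\pi$ with $\mathrm{Reg}_\mu(\pi,M)\le\varepsilon$ and $I(M;\pi)\le3\kappa$.*

*Proof.* For integers $k\ge0$, let $\nu_k$ witness Eq. (2) at radius $k/n$. Put $\nu=\sum_k2^{-k-1}\nu_k$. Given $M$, draw $\pi$ from $\nu$ conditioned on $\mathrm{Reg}_\mu(\pi,M)\le\varepsilon$.

With $k=\lceil nK_\mu(M\|Q)\rceil$, the conditioning event has probability at least $\frac13(2e)^{-k}$. Hence

$$I(M;\pi)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\pi\mid M)\,\|\,\nu\big)\le\log3+\kappa\log(2e)\le3\kappa.\qquad\square$$

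**Lemma A.3** (Describing a value function). *There is a random function $\widehat V$ with $I(M;\widehat V)\le3L\kappa$ and*

$$\|\widehat V-U_M\|_{L_1(\mu)}\le\varepsilon':=L\varepsilon+2\zeta.$$

*Proof.* Run $L$ rounds of bisection simultaneously at all features, starting from $[0,1]$. In each round, set the price at $\xi$ to the midpoint of its current interval. Apply Lemma A.2 conditionally on the earlier rounds. Keep the upper half of the interval if the policy chooses $\bot$, and the lower half otherwise. By the chain rule, the transcript carries at most $3L\kappa$ nats about $M$.

Let $[v,v+2^{-L}]$ be the final interval at $\xi$. If $V_M^\circ(\xi)<v$, the round that set the endpoint $v$ incurred regret $v-V_M^\circ(\xi)$ at $\xi$. If $V_M^\circ(\xi)>v+2^{-L}$, the round that set the upper endpoint incurred regret at least $V_M^\circ(\xi)-v-2^{-L}$.

Thus $|v-V_M^\circ(\xi)|$ is at most $2^{-L}$ plus the sum of the $L$ regrets at $\xi$. Set $\widehat V(\xi,c)=\min\{v,c\}$, integrate, and use Eq. (A.3). □

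**Lemma A.4** (Describing a rule). *There is a random rule $H$ with $I(M;H)\le101L^5\kappa$ and*

$$\mathbb E\,G_\mu(H,M)\le\varepsilon'':=20L^2\varepsilon+43L\zeta.$$

*Proof.* Draw $\pi$ and $\widehat V$ from Lemmas A.2 and A.3, independently given $M$. They generate a $\sigma$-field $\mathcal G_0$ with $I(M;\mathcal G_0)\le6L\kappa$.

Let $a(x)$ be a best action under $M$ among those whose decision is $\pi(x)$. Given $\pi$, it has at most $2^L+1$ possible values. Its excess loss $\beta(x):=g_M(x,a(x))$ satisfies

$$\int\beta\,d\mu\le\varepsilon+\zeta\le\varepsilon'.$$

For a finite $\sigma$-field $\mathcal G\supseteq\mathcal G_0$, put $M_{\mathcal G}=\mathbb E[M\mid\mathcal G]\in\mathcal M$, and let $h_{\mathcal G}$ be an optimal rule for $M_{\mathcal G}$. Its conditional excess loss is

$$\Delta_{\mathcal G}(x):=\min_{a'}\mathbb E[g_M(x,a')\mid\mathcal G]=U_{M_{\mathcal G}}(x)-\mathbb E[U_M(x)\mid\mathcal G]\in[0,1].\tag{A.4}$$

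**Claim.** If $\mathbb E\int\Delta_{\mathcal G}\,d\mu\le\psi$ and $\psi\ge2^{-L}$, there is a finite $\mathcal G'\supseteq\mathcal G$ with

$$I(M;\mathcal G'\mid\mathcal G)\le95L^4\kappa,\qquad \mathbb E\int\Delta_{\mathcal G'}\,d\mu\le\frac\psi2+10L\varepsilon'+2^{-L}.\tag{A.5}$$

Apply the claim $L$ times, starting from $\mathcal G_0$ and $\psi=1$. The final rule has information at most $6L\kappa+95L^5\kappa\le101L^5\kappa$. Its expected excess loss is at most $20L\varepsilon'+3\cdot2^{-L}\le\varepsilon''$. It remains to prove the claim.

**Construction.** For each level $j=1,\dots,L$, put

$$t_j:=2^{-j},\qquad s_j:=\lceil18L^2\kappa\,t_j/\psi\rceil.$$

Draw $s_j$ pairs of points from $\mu$, all independent of each other and of everything else. Select one point of each pair by an independent fair bit. At a selected point $x$, send $a(x)$ if $g_M(x,h_{\mathcal G}(x))>t_j$, and send a blank otherwise. Let $\mathcal G'$ be generated by $\mathcal G$ and the points, bits and messages of all levels.

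**Information.** The points and bits carry no information about $M$ given $\mathcal G$, so it suffices to bound the entropy of the messages. By Markov's inequality, the expected number of nonblank messages at level $j$ is at most

$$s_j\min\{1,\psi/t_j\}\le19L^2\kappa.$$

Also $s_j2^{-L}\le19L^2\kappa$, since $\psi\ge2^{-L}$.

Use a coding distribution that gives the blank probability $1-2^{-L}$ and spreads the rest evenly over the possible values of $a(x)$. A blank costs at most $2\cdot2^{-L}$ nats, and any other message costs at most $3L$. Each level therefore has entropy at most $19L^2\kappa(2+3L)\le95L^3\kappa$. This proves the first half of Eq. (A.5).

**Excess loss.** Write $M'=M_{\mathcal G'}$ and $\Delta=\Delta_{\mathcal G'}$. Fix a level $j$ and define the $1$-Lipschitz function

$$\varphi_j(v):=\min\{(v-t_j)_+,\,t_j\}.$$

Let $S$ be the array of $2s_j$ points at this level, $\mu_S$ its empirical distribution, and $\mathbf b$ its selection bits. For a random function, let $\mathsf E_{\rm in}$ and $\mathsf E_{\rm out}$ denote its expected averages over the selected and unselected points.

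At a selected point $x$, use the sent action if there is one, and $h_{\mathcal G}(x)$ otherwise. This action is $\mathcal G'$-measurable and has excess loss at most $t_j+\beta(x)$. Hence $\Delta(x)\le t_j+\mathbb E[\beta(x)\mid\mathcal G']$. The unselected points do not affect the posterior of $M$, so they are independent of the function $\Delta$. Consequently,

$$\mathsf E_{\rm in}\varphi_j(\Delta)\le\varepsilon',\qquad \mathsf E_{\rm out}\varphi_j(\Delta)=\mathbb E\int\varphi_j(\Delta)\,d\mu.\tag{A.6}$$

Conditionally on $S$, apply Lemma A.3 to the random model $M'$ and the distribution $\mu_S$. This gives $\widehat V'$, generated from $(M',S)$ and independent randomness, with $\|\widehat V'-U_{M'}\|_{L_1(\mu_S)}\le\varepsilon'$. Convexity of KL divergence and independence of $S$ and $M$ give

$$\mathbb EK_{\mu_S}(M'\|Q)\le\mathbb EK_{\mu_S}(M\|Q)=\mathbb EK_\mu(M\|Q).$$

Therefore $I(M';\widehat V'\mid S)\le3L\kappa$.

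Put $w:=\varphi_j(\widehat V'-\widehat V)$. Since $\mathbf b$ is independent of $(S,\widehat V)$,

$$I(\mathbf b;w\mid S)\le I(\mathbf b;\widehat V'\mid S,\widehat V)\le I(M';\widehat V'\mid S)\le3L\kappa.\tag{A.7}$$

By Eq. (A.4), the error $d:=|w-\varphi_j(\Delta)|$ satisfies

$$d\le|\widehat V'-U_{M'}|+\mathbb E\big[\,|\widehat V-U_M|\ \big|\ \mathcal G'\big].$$

Each term has expected $\mu_S$-average at most $\varepsilon'$. For the second term, this uses the independence of $S$ and $(M,\widehat V)$. Thus

$$\mathsf E_{\rm in}d+\mathsf E_{\rm out}d\le4\varepsilon'.\tag{A.8}$$

We now use the generalization argument of Steinke & Zakynthinou (2020). For $p,q\in[0,1]$,

$$\tfrac12\big(e^{(p-2q)/3}+e^{(q-2p)/3}\big)\le1,$$

because the left side is convex and the inequality holds at the four corners. So for fixed $S$ and any fixed function $w$ with values in $[0,t_j]$, the variable

$$\exp\Big(\frac1{3t_j}\Big[\sum_{\text{unselected }x}w(x)-2\sum_{\text{selected }x}w(x)\Big]\Big)$$

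has mean at most $1$ over the fair bits. The Donsker–Varadhan inequality and Eq. (A.7) give

$$\mathsf E_{\rm out}w\le2\,\mathsf E_{\rm in}w+\frac{9L\kappa t_j}{s_j}\le2\,\mathsf E_{\rm in}w+\frac\psi{2L}.$$

Combining this with Eqs. (A.6) and (A.8),

$$\mathbb E\int\varphi_j(\Delta)\,d\mu\le2\varepsilon'+2\,\mathsf E_{\rm in}d+\mathsf E_{\rm out}d+\frac\psi{2L}\le10\varepsilon'+\frac\psi{2L}.$$

Finally, $v\le2^{-L}+\sum_{j=1}^L\varphi_j(v)$ for $v\in[0,1]$. Summing over the levels proves Eq. (A.5). □

Lemma A.4 spends information even when the models are very close, because $\kappa\ge1$. The next lemma handles that case.

**Lemma A.5** (Small balls). *If a random model $M$ is supported on $\mathcal B_\mu(Q,1/(4n))$, then some fixed rule $h$ satisfies $\mathbb E\,G_\mu(h,M)\le8\varepsilon+\zeta$.*

*Proof.* Take a model $P$ in the ball and set the prices to $(V_P^\circ+V_Q^\circ)/2$. Since $\frac32e^{1/4}<2$, Eq. (2) gives a policy that is $\varepsilon$-optimal for both $P$ and $Q$ at these prices. At each feature, its two regrets sum to at least $|V_P^\circ-V_Q^\circ|/2$. Hence

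$$\|V_P-V_Q\|_{L_1(\mu)}\le\|V_P^\circ-V_Q^\circ\|_{L_1(\mu)}\le4\varepsilon.$$

The ball is convex, so it contains $\overline M$. An optimal rule for $\overline M$ has expected excess loss $\mathbb E\int(U_{\overline M}-U_M)\,d\mu$. By Eq. (A.3), this is at most $8\varepsilon+\zeta$. □

*Proof of Theorem 4.2.* Fix $\mu$ and a random model $M$. Put $Q=\overline M$ and $I_0=\mathbb EK_\mu(M\|Q)$, which is finite. Let $F$ be the event $K_\mu(M\|Q)>1/(4n)$. Its probability $\theta$ is at most $4nI_0$.

If $\theta\le2^{-L}$, use the fixed rule that Lemma A.5 gives for $M$ conditioned on $F^c$. It carries no information. Its expected excess loss is at most $8\varepsilon+\zeta+\theta/\alpha\le\varepsilon''$.

If $\theta>2^{-L}$, use Lemma A.4 conditionally on $F$ and Lemma A.5 conditionally on $F^c$. The expected excess loss is at most $\varepsilon''$. Since $h_2(\theta)\le\theta\log(e/\theta)\le2L\theta$, the information is at most

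$$h_2(\theta)+101L^5(\theta+nI_0)\le(8L+505L^5)\,nI_0\le513L^5nI_0.$$

Thus $\mathfrak F_{513L^5n}\le\varepsilon''$. Let $\varepsilon$ decrease to $\varepsilon_n$. □

### A.4 Combined Regret Guarantee

*Proof of Theorem 3.2.* The lower bound is Lemma A.1 with $m=1$.

For the upper bound, Eqs. (1) and (A.3) show that the decision part of a rule $h$ has regret at most $G_\mu(h,M)+\zeta$. Apply Theorem 4.1 with $B=1/\alpha$ and $s=\lfloor n/(2L)\rfloor\ge n/(4L)$, and then Theorem 4.2. Since the critical regret is nonincreasing in its index,

$$\mathfrak R_n\le20L^3\varepsilon_{n/(2052L^6)}+44L^2\zeta+\alpha^{-1}\sqrt{2^{-L}n\log|\mathcal A|}.$$

Put $\Lambda=n\log(e|\mathcal Z|)/\alpha\ge n$. Then $2^{-L}\le\Lambda^{-8}$ and $\log|\mathcal A|\le2L\log(e|\mathcal Z|)$. The last two terms sum to at most $44L^2\Lambda^{-7}+\sqrt{2L}\,\Lambda^{-3}$. As $L=O(\log\Lambda)$, this is at most $c_2n^{-2}$. □

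*Proof of Corollary 4.3.* By Lemma A.1, $\varepsilon_{n/(c_1L^6)}\le\varepsilon_{2mk}\le10\,\mathfrak R_k^{(m)}$. Apply Theorem 3.2. □

*Proof of Corollary 4.4.* (a) CVaR has the representation

$$\mathcal C_M(z;x)=\int_0^1\min\big\{1,\ \alpha^{-1}\,\mathbb P_{M(x)}(f(Y,z)>t)\big\}\,dt.$$

The map $v\mapsto\min\{1,v^2/\alpha\}$ is $2/\sqrt\alpha$-Lipschitz. If an event has probabilities $p$ and $q$ under $M(x)$ and $Q(x)$, then $(\sqrt p-\sqrt q)^2\le\mathrm{KL}(M(x)\|Q(x))$. Therefore

$$|\mathcal C_M(z;x)-\mathcal C_Q(z;x)|\le2\sqrt{\mathrm{KL}(M(x)\|Q(x))/\alpha}.$$

By Jensen's inequality, an optimal policy for $Q$ has regret at most $4\sqrt{r/\alpha}$ throughout $\mathcal B_\mu(Q,r)$. Balls with $r\le\alpha\varepsilon^2/16$ thus need one policy. Larger balls have decision entropy at most $D\le sr$. Hence $\varepsilon_s\le\varepsilon$, and Theorem 3.2 gives the regret bound.

(b) Let $\nu$ be the law of the learner's output on $k$ draws from $\mu$ with independent uniform labels. For each $M$, the labels agree with the correct ones with probability $(|\mathcal Z|+1)^{-k}$, whatever the inputs. Given agreement, the regret is at most $\varepsilon$ with probability at least $1/2$. So $N_\mu(\mathcal M,\varepsilon)\le2(|\mathcal Z|+1)^k$. □

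### A.5 Proofs for Section 5

*Proof of Proposition 5.1.* Let $\Xi=\mathbb N$, with one risky decision of cost $Y\in\{0,\frac12,1\}$. The laws $P_1=\delta_{1/2}$ and $P_2=\mathrm{Bernoulli}(1/8)$ both have CVaR $1/2$. Their average $\overline P$ has CVaR $5/8$. Let $\mathcal M$ consist of all maps $\Xi\to\{P_1,P_2\}$ together with the constant model $\overline P$.

One policy is optimal for all models of the first type, and one is optimal for $\overline P$. A ball contains both types only if $r\ge\log2$. Thus Eq. (2) holds for all $\varepsilon>0$ and $n\ge1$.

With two outcomes at an input, the event that exactly one equals $\frac12$ has probability $\frac12$ under $\overline P$ and probability $0$ otherwise. Hence $\mathfrak R_n^{(2)}\le2^{-n}$.

For single outcomes, let $\mu$ be uniform on $T$ features with price $9/16$. With equal probabilities, choose the model $\overline P$ or assign $P_1$ and $P_2$ to the features by independent fair coins. If the training and test features are all distinct, the data have the same law in both cases. Each decision has regret $1/16$ in one of them. Letting $T\to\infty$ gives $\mathfrak R_n\ge1/32$. □

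*Proof of Proposition 5.2.* Let $\Xi=\mathbb N$, $\mathcal Y=\{0,1\}^2$, and $f(y,z)=y_z$ for $z\in\{1,2\}$. Take all models

$$M(y\mid\xi)=\tfrac14\big[1+u_1(\xi)(2y_1-1)+u_2(\xi)(2y_2-1)\big],\qquad\|u_1\|_\infty+\|u_2\|_\infty\le1.$$

This class is mixture-closed, and $\mathcal C_M(z;x)=\min\{1,2+2u_z(\xi)\}$. In each model, some $z$ has $\|u_z\|_\infty\le\frac12$. Its CVaR is then $1$ everywhere, so the other constant policy is optimal.

The bound on $\varepsilon_s$ in Corollary 4.4(a) does not use $\bot$. With $D=\log2$, it gives $\varepsilon_n\le8\sqrt{(\log2)/n}\le7/\sqrt n$.

For the lower bound, choose $z$ uniformly. Let $u_z$ consist of independent fair signs on $T$ equally likely features, and set the other function to zero. Outcomes at distinct features are uniform on $\mathcal Y$ and independent of $z$. At a new feature, either decision has expected regret $1/4$. Let $T\to\infty$. □

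*Proof of Proposition 5.3.* There is one input. The outcome is $(i,b)$, where $i$ is uniform on $\{1,\dots,n\}$ and $b\in\{\pm1\}$ has conditional mean $\theta_i$. The class consists of all $\theta\in[-1,1]^n$. An action $a\in\{\pm1\}^n$ has loss $i^{-1}\mathbf 1\{a_i\ne b\}$, so its excess loss is

$$\frac1n\sum_{i=1}^n\frac{|\theta_i|}i\,\mathbf 1\{a_i\theta_i<0\}.$$

Let the $\theta_i$ be independent fair signs. Each index is unobserved with probability $(1-1/n)^n\ge1/4$. This gives $\mathfrak R_n^\ell\ge(\log n)/(8n)$.

Now take any random model, and put $v=\sum_i\mathrm{Var}(\theta_i)$. By Pinsker's inequality, the information budget in Eq. (4) with $s=n$ is at least $v/2$. Set $k=\lfloor v/2\rfloor$. Choose $a_i$ as the sign of $\theta_i$ for $i\le k$, and as the sign of $\mathbb E\theta_i$ for $i>k$. This uses at most $k\log2\le v/2$ nats. By Cauchy–Schwarz, its expected excess loss is at most

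$$\frac1n\sum_{i>k}\frac{\mathbb E|\theta_i-\mathbb E\theta_i|}i\le\frac1n\sqrt{\frac{2v}{k+1}}\le\frac2n.\qquad\square$$
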